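# Universal Dynamic Portfolios from Interval Regret: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Zhao and Jamieson (2026) proved that Cover's Universal Portfolio with a fixed-share step has fast dynamic regret in terms of the JS$^q$-path length, for all $q\in[0,1]$ at once and with no bound on the gradients. Their proof compares the learner with moving Dirichlet distributions and rests on several estimates for the Gamma function and its derivatives. We give a short, elementary proof.

Our potential is the largest regret over a suffix of the past, after a small charge per round. It is bounded because the interval regret is bounded, and it is convex in the logarithm of the comparator by Hölder's inequality. It therefore changes little when the comparator moves. The argument applies to every portfolio algorithm with small interval regret. It also reduces the factor $d$ in the path-length term to $d^{2/(q+2)}$, which at $q=1$ matches the known lower bound up to logarithmic factors.

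## 1 Introduction

In online portfolio selection (OPS), a learner picks a portfolio $\mathbf w_t$ in the simplex $\Delta_d$, observes a return vector $\mathbf x_t\in\mathbb R_+^d$, and pays $\ell_t(\mathbf w_t)=-\ln(\mathbf w_t^\top\mathbf x_t)$. The Universal Portfolio of Cover (1991) has regret $\mathcal O(d\log T)$ against every fixed portfolio. When the market drifts, a more informative quantity is the dynamic regret against a sequence $\mathbf u_1,\dots,\mathbf u_T\in\Delta_d$,

$$
\text{D-Reg}_T(\{\mathbf u_t\}_{t=1}^T)=\sum_{t=1}^T\ell_t(\mathbf w_t)-\sum_{t=1}^T\ell_t(\mathbf u_t).
$$

### 1.1 Related Work and Research Question

Zhang et al. (2026) measure the movement of the comparator by the JS$^q$-path length $P_{T,q}^{\mathrm{JS}}$, the sum of the $q$-th powers of the Jensen–Shannon distances between consecutive comparators. Their main theorem is their Theorem 7, whose case $q=1$ is their Theorem 3. It states that one parameter-free algorithm, Universal Dynamic Portfolio, satisfies

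$$
\text{D-Reg}_T\le\mathcal O\Big(d\,T^{\frac q{q+2}}\big(P_{T,q}^{\mathrm{JS}}\ln(dT)\big)^{\frac2{q+2}}+d\ln(dT)\Big)\qquad\text{for all }q\in[0,1].\tag{1}
$$

The same paper derives a slower square-root rate, in the $L_1$-path length, from interval regret alone. The proof of (1) is considerably longer and works with the internal distribution of the algorithm.

For Lipschitz exp-concave losses, Wang et al. (2026a) and Wang et al. (2026b) give simple reductions from fast dynamic regret to switching and interval regret, respectively. These do not yield (1), because they need bounded gradients and run the learner on surrogate losses over an enlarged ball. Wang et al. (2026b) also show that interval regret on the original domain does not imply the fast rate in general. This leaves the following question:

> *For Cover's loss, is the fast rate an elementary consequence of interval regret?*

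### 1.2 Our Results

We show that it is. Table 1 compares the resulting bounds.

| Measure | Zhang et al. (2026) | This paper | Lower bound (Zhang et al., 2026) |
|---|---|---|---|
| $P=P_{T,1}^{\mathrm{JS}}$ | $d\,T^{1/3}P^{2/3}$ | $d^{2/3}T^{1/3}P^{2/3}$ | $\min\{T,\ d^{2/3}T^{1/3}P^{2/3}\}$ |
| $P=P_{T,q}^{\mathrm{JS}}$ | $d\,T^{\frac q{q+2}}P^{\frac2{q+2}}$ | $d^{\frac2{q+2}}T^{\frac q{q+2}}P^{\frac2{q+2}}$ | — |

*Table 1: Dynamic regret for OPS, omitting logarithmic factors and an additive $d$.*

- **An Elementary Proof.** We prove (1) for the same algorithm under the same assumptions, with explicit constants (Theorem 1). The proof is contained in Section 3 and invokes no earlier regret bound.
- **A Dimension-Free Reduction.** The proof uses the algorithm only through its interval regret and loses no further factor of $d$ (Theorem 2). This closes the $d^{1/3}$ gap between the known upper and lower bounds at $q=1$.

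**Beyond OPS.** The same kind of potential gives a short proof of the bounded-gradient result of Zhang et al. (2026, Theorem 10) for online exp-concave optimization (OXO).

**Organization.** Section 2 fixes notation and credits the ideas we use. Section 3 states and proves the main theorem. Section 4, which is independent of it, treats OXO, and Section 5 concludes.

## 2 Problem Setup and Related Work

### 2.1 Notation and Setup

In Sections 2 and 3, we take $d\ge2$ and assume only that each $\mathbf x_t\in\mathbb R_+^d$ is nonzero. We use the formula $\ell_t(\mathbf v)=-\ln(\mathbf v^\top\mathbf x_t)$ for all $\mathbf v\in\mathbb R_+^d$, normalized or not. Products, quotients, powers, exponentials, minima and inequalities of vectors are taken coordinatewise.

For $\mathbf u,\mathbf u'\in\Delta_d$ with midpoint $\mathbf m$, the Hellinger and Jensen–Shannon distances are

$$
h(\mathbf u,\mathbf u')=\|\sqrt{\mathbf u}-\sqrt{\mathbf u'}\|_2,\qquad
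\mathrm{JS}(\mathbf u,\mathbf u')=\sqrt{\tfrac12\mathrm{KL}(\mathbf u\|\mathbf m)+\tfrac12\mathrm{KL}(\mathbf u'\|\mathbf m)}.
$$

We set $P_{T,q}^{\mathrm{JS}}=\sum_{t=2}^T\mathrm{JS}(\mathbf u_{t-1},\mathbf u_t)^q$, with the convention $0^0=0$.

**Algorithm 1 (Universal Dynamic Portfolio; Zhang et al., 2026).** Let $P_1$ be the uniform distribution on $\Delta_d$. In round $t$, play $\mathbf w_t=\mathbb E_{\mathbf u\sim P_t}[\mathbf u]$, observe $\mathbf x_t$, and set

$$
P_{t+1}(\mathbf u)=\frac t{t+1}\cdot\frac{\mathbf u^\top\mathbf x_t}{\mathbf w_t^\top\mathbf x_t}\,P_t(\mathbf u)+\frac1{t+1}\,P_1(\mathbf u).\tag{2}
$$

Since $P_t\ge P_1/t$, every coordinate of $\mathbf w_t$ is at least $1/(dt)$, so the update is well defined.

### 2.2 Related Work

**Static and Interval Regret.** Fixed share is due to Herbster and Warmuth (1998). Its interval regret was studied by Hazan and Seshadhri (2009) and Adamskiy et al. (2016). Up to constants and the argument of the logarithm, Lemma 3 below is Proposition 6 of Zhang et al. (2026). We prove it directly by the shrunken-simplex argument of Blum and Kalai (1999).

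**Dynamic Regret for Curved Losses.** Two earlier approaches are relevant.

- *Mixability-based analysis.* Zhang et al. (2025) compare the learner with moving Gaussian distributions, and Zhang et al. (2026) replace these by Dirichlet distributions to obtain (1). We keep two small devices from the latter paper. One is to dominate a comparator by an unnormalized vector and pay for its mass, as in the proof of their Lemma 2. The other is to obtain all $q$ at once from $\min\{1,a\}\le a^q$.
- *Reduction-based analysis.* Baby and Wang (2021) derive the fast rate from interval regret through KKT conditions. Closest to our argument is Wang et al. (2026a). They follow the comparator with an unbiased random sequence, which moves with small probability and overshoots to compensate. Lemma 4 is a multiplicative, time-reversed form of that overshoot. The step needed for OPS is to control it at the boundary of the simplex.

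Our potential is the CUSUM statistic of Page (1954), viewed as a function of the comparator. Its convexity in logarithmic coordinates is the fact underlying geometric programming (Boyd and Vandenberghe, 2004).

## 3 From Interval Regret to Dynamic Regret for OPS

This section states the main theorem and the reduction behind it, and then gives complete proofs.

### 3.1 Fast Rates under the JS$^q$-Path Length

**Theorem 1.** *Let $B=1+d\ln(T+1)$. For every $q\in[0,1]$ and every sequence $\mathbf u_1,\dots,\mathbf u_T\in\Delta_d$, Algorithm 1 satisfies*

$$
\text{D-Reg}_T(\{\mathbf u_t\}_{t=1}^T)\le B+12\,T^{\frac q{q+2}}\big(B\,P_{T,q}^{\mathrm{JS}}\big)^{\frac2{q+2}}.
$$

Since $B\le2d\ln(dT)$ and $d^{2/(q+2)}\le d$, Theorem 1 implies (1).

For $T>4d$ and a budget $P_{T,1}^{\mathrm{JS}}\le C$ with $C\in[0,T]$, Zhang et al. (2026, Theorem 4) prove the minimax lower bound

$$
\Omega\Big(\max\big\{d\log(1+T/d),\ \min\{T,\ d^{2/3}T^{1/3}C^{2/3}\}\big\}\Big).
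$$

Algorithm 1 also has regret at most $T\ln(dT)$, because $\mathbf w_t\ge\mathbf 1/(dt)$. Together with Theorem 1, this shows that it is optimal in $d$, $T$ and $C$ up to logarithmic factors.

Theorem 1 is a consequence of the following statement, which makes no reference to the algorithm.

**Theorem 2.** *Let $B\ge0$, and suppose that $\mathbf w_1,\dots,\mathbf w_T\in\Delta_d$ satisfy*

$$
\sum_{\tau=s}^t\big(\ell_\tau(\mathbf w_\tau)-\ell_\tau(\mathbf v)\big)\le B\qquad\text{for all }1\le s\le t\le T\text{ and }\mathbf v\in\Delta_d.\tag{3}
$$

*Then, for every $\varepsilon>0$ and every sequence $\mathbf u_1,\dots,\mathbf u_T\in\Delta_d$,*

$$
\text{D-Reg}_T(\{\mathbf u_t\}_{t=1}^T)\le 10\varepsilon^2T+B+B\sum_{t=2}^T\min\Big\{1,\frac{h(\mathbf u_{t-1},\mathbf u_t)}\varepsilon\Big\}.
$$

### 3.2 Two Elementary Lemmas

**Lemma 3.** *Algorithm 1 satisfies (3) with $B=1+d\ln(T+1)$.*

*Proof.* Let $R(\mathbf u)=\prod_{\tau=s}^t(\mathbf u^\top\mathbf x_\tau)/(\mathbf w_\tau^\top\mathbf x_\tau)$. Starting from $sP_s\ge P_1$ and iterating (2) gives $(t+1)P_{t+1}\ge R\,P_1$. Hence $\mathbb E_{P_1}[R]\le T+1$.

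The set $\frac T{T+1}\mathbf v+\frac1{T+1}\Delta_d$ has $P_1$-probability $(T+1)^{-(d-1)}$, and on it $R\ge(\frac T{T+1})^TR(\mathbf v)\ge R(\mathbf v)/e$. Therefore $R(\mathbf v)\le e(T+1)^d$, and taking logarithms gives (3). ∎

The second lemma prepares for the textbook argument that a bounded convex function varies slowly. If $\Phi$ is convex with values in $[0,B]$ and $a=(1-p)b+pz$, then $\Phi(a)-\Phi(b)\le pB$. We will use this in logarithmic coordinates, with $a$ and $b$ consecutive comparators, so we need an extrapolated point $z$ of mass close to one. A coordinate that drops to nearly zero would make $z$ huge. To prevent this, we add a small padding $\mathbf f$ to each comparator and shift it toward the coordinates that move.

**Lemma 4.** *Let $\varepsilon>0$, $\mathbf u,\mathbf u'\in\Delta_d$ and $p=\min\{1,h(\mathbf u,\mathbf u')/\varepsilon\}$. For every $\mathbf f>\mathbf 0$ with $\|\mathbf f\|_1\le2\varepsilon^2$, there are $\mathbf f',\mathbf z>\mathbf 0$ such that*

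$$
\|\mathbf f'\|_1\le2\varepsilon^2,\qquad\|\mathbf z\|_1\le1+10\varepsilon^2,\qquad\mathbf u+\mathbf f\le(\mathbf u'+\mathbf f')^{1-p}\,\mathbf z^p.
$$

*Proof.* If $p\in\{0,1\}$, take $\mathbf f'=\mathbf f$ and $\mathbf z=\mathbf u+\mathbf f$. Otherwise write $\sqrt{\mathbf u}=\sqrt{\mathbf u'}+p\mathbf g$. Then $\|\mathbf g\|_2=\varepsilon$, and $\langle\sqrt{\mathbf u'},\mathbf g\rangle\le0$ because $\sqrt{\mathbf u}$ and $\sqrt{\mathbf u'}$ are unit vectors. Define

$$
\mathbf f'=\frac{\mathbf f}{1+p}+p\mathbf g^2,\qquad\mathbf b=\mathbf u'+\mathbf f',\qquad\mathbf c=2\sqrt{\mathbf u'}\,\mathbf g+\mathbf f'.
$$

Since $p\le1$, we have $\|\mathbf f'\|_1\le(\frac2{1+p}+p)\varepsilon^2\le2\varepsilon^2$.

Substituting $\mathbf u=(\sqrt{\mathbf u'}+p\mathbf g)^2$ and $\mathbf f=(1+p)(\mathbf f'-p\mathbf g^2)$ gives

$$
\mathbf u+\mathbf f=\mathbf b+p(\mathbf c-\mathbf g^2).
$$

The vector $\mathbf c-\mathbf g^2=\mathbf b-(\sqrt{\mathbf u'}-\mathbf g)^2$ is at most $\min\{\mathbf b,\mathbf c\}$. So, with $\mathbf y=\min\{\mathbf 1,\mathbf c/\mathbf b\}$ and $\mathbf z=\mathbf be^{\mathbf y}$,

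$$
\mathbf u+\mathbf f\le\mathbf b(\mathbf 1+p\mathbf y)\le\mathbf be^{p\mathbf y}=\mathbf b^{1-p}\mathbf z^p.
$$

It remains to bound the mass of $\mathbf z$. We have $e^y\le1+y+y^2$ for $y\le1$, and Cauchy–Schwarz in each coordinate gives $\mathbf c^2\le(\mathbf u'+\mathbf f')(4\mathbf g^2+\mathbf f')$. Hence

$$
\mathbf z\le\mathbf b+\mathbf c+\mathbf c^2/\mathbf b\le\mathbf u'+2\sqrt{\mathbf u'}\,\mathbf g+4\mathbf g^2+3\mathbf f'.
$$

Summing the coordinates yields $\|\mathbf z\|_1\le1+0+4\varepsilon^2+6\varepsilon^2$. ∎

### 3.3 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Let $\lambda=10\varepsilon^2$. For $\mathbf v>\mathbf 0$ and $0\le t\le T$, define

$$
\Phi_t(\mathbf v)=\max_{1\le s\le t+1}\ \sum_{\tau=s}^t\big(\ell_\tau(\mathbf w_\tau)-\ell_\tau(\mathbf v)-\lambda\big).
$$

The empty sum is included, so $\Phi_t\ge0$ and $\Phi_0=0$. This potential has three properties.

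1. *It pays for the regret:* $\ell_t(\mathbf w_t)-\ell_t(\mathbf v)\le\lambda+\Phi_t(\mathbf v)-\Phi_{t-1}(\mathbf v)$. To see this, extend by one round the sum that attains $\Phi_{t-1}(\mathbf v)$.
2. *It is bounded:* if $\|\mathbf v\|_1\le1+\lambda$, then $\Phi_t(\mathbf v)\le B$. Indeed, $\ell_\tau(\mathbf v)+\lambda\ge\ell_\tau(\mathbf v/\|\mathbf v\|_1)$, so (3) applies.
3. *It is monotone and convex in $\ln\mathbf v$:* if $\mathbf a\le\mathbf b^{1-p}\mathbf z^p$ with $p\in[0,1]$, then $\Phi_t(\mathbf a)\le(1-p)\Phi_t(\mathbf b)+p\Phi_t(\mathbf z)$. Indeed, Hölder's inequality gives $\mathbf a^\top\mathbf x_\tau\le(\mathbf b^\top\mathbf x_\tau)^{1-p}(\mathbf z^\top\mathbf x_\tau)^p$. Take logarithms, sum over $\tau$, and maximize over $s$.

Let $p_t=\min\{1,h(\mathbf u_{t-1},\mathbf u_t)/\varepsilon\}$. Start from any $\mathbf f_1>\mathbf 0$ with $\|\mathbf f_1\|_1\le2\varepsilon^2$, and apply Lemma 4 to $(\mathbf u_{t-1},\mathbf u_t,\mathbf f_{t-1})$ for $t=2,\dots,T$ in turn. This produces positive vectors $\mathbf a_t=\mathbf u_t+\mathbf f_t$ and $\mathbf z_t$, all of mass at most $1+\lambda$, with $\mathbf a_{t-1}\le\mathbf a_t^{1-p_t}\mathbf z_t^{p_t}$. Properties 2 and 3 and $\Phi_{t-1}\ge0$ give

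$$
\Phi_{t-1}(\mathbf a_{t-1})-\Phi_{t-1}(\mathbf a_t)\le p_tB.
$$

Since $\mathbf a_t\ge\mathbf u_t$, we have $\ell_t(\mathbf a_t)\le\ell_t(\mathbf u_t)$. Summing Property 1 with $\mathbf v=\mathbf a_t$ therefore gives

$$
\begin{aligned}
\text{D-Reg}_T&\le\lambda T+\Phi_T(\mathbf a_T)+\sum_{t=2}^T\big(\Phi_{t-1}(\mathbf a_{t-1})-\Phi_{t-1}(\mathbf a_t)\big)\\
&\le\lambda T+B+B\sum_{t=2}^Tp_t.\qquad\blacksquare
\end{aligned}
$$

*Proof of Theorem 1.* We first check the standard inequality $h\le2\,\mathrm{JS}$. Let $\mathbf m$ be the midpoint of $\mathbf u$ and $\mathbf u'$. By $\ln x\le x-1$,

$$
\mathrm{KL}(\mathbf u\|\mathbf m)=-2\sum_{i:u_i>0}u_i\ln\sqrt{m_i/u_i}\ge2-2\sum_i\sqrt{u_im_i}=h(\mathbf u,\mathbf m)^2,
$$

and likewise for $\mathbf u'$. Hence $h(\mathbf u,\mathbf u')^2\le2h(\mathbf u,\mathbf m)^2+2h(\mathbf u',\mathbf m)^2\le4\,\mathrm{JS}(\mathbf u,\mathbf u')^2$.

It follows that $\min\{1,h/\varepsilon\}\le2\min\{1,\mathrm{JS}/\varepsilon\}\le2\varepsilon^{-q}\,\mathrm{JS}^q$. By Lemma 3 and Theorem 2, for every $\varepsilon>0$,

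$$
\text{D-Reg}_T\le B+10\varepsilon^2T+2\varepsilon^{-q}BP_{T,q}^{\mathrm{JS}}.
$$

Take $\varepsilon=(BP_{T,q}^{\mathrm{JS}}/T)^{1/(q+2)}$, or let $\varepsilon\to0$ if $P_{T,q}^{\mathrm{JS}}=0$. ∎

**Remark 5 (Comparison with Zhang et al., 2026).** The original proof of (1) starts from a variational identity for the mix loss and then needs four estimates:

- the expected loss of a Dirichlet distribution, through Gamma variables and digamma inequalities;
- the total variation between two Dirichlet distributions, through Pinsker's inequality and a trigamma bound;
- the divergence of a Dirichlet distribution from the prior, through integral representations of polygamma functions;
- a uniform bound on the log-density of the learner.

The proof above uses no comparator distributions and no special functions. The volume argument of Lemma 3 takes the place of the last estimate, and Lemma 4 with Hölder's inequality replaces the rest. Since only (3) is used, the bound of Theorem 1 holds for any algorithm, with $B$ equal to its interval regret bound.

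## 4 The Same Potential for General OXO

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with $L_1$-diameter at most $2$. Let each $\ell_t$ be $\kappa$-exp-concave on $\mathcal W$, with $\|\nabla\ell_t\|_\infty\le G$ there. Put

$$
\eta=\tfrac15\min\{1/(2G),\kappa\},\qquad X_t(\mathbf u)=\eta\nabla\ell_t(\mathbf w_t)^\top(\mathbf w_t-\mathbf u).
$$

**Algorithm 2 (Zhang et al., 2026).** Fix $\mathbf u_0\in\mathcal W$. In round $t$, each base learner $i\le t$ has a weight $p_{t,i}$ and a distribution $P_{t,i}$ with mean $\mathbf w_{t,i}$. The newest has $p_{t,t}=1/t$ and $P_{t,t}=\mathcal N(\mathbf u_0,I_d)$. Play $\mathbf w_t=\sum_ip_{t,i}\mathbf w_{t,i}$ and set

$$
Z_{t,i}=\mathbb E_{P_{t,i}}\big[e^{X_t-X_t^2}\big],\qquad Z_t=\sum_ip_{t,i}Z_{t,i},\qquad p_{t+1,i}=\frac t{t+1}\cdot\frac{p_{t,i}Z_{t,i}}{Z_t}.
$$

Let $P_{t+1,i}$ minimize $\mathrm{KL}(Q\,\|\,P_{t,i}e^{X_t-X_t^2}/Z_{t,i})$ over the distributions $Q$ with mean in $\mathcal W$.

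**Theorem 6.** *Let $B=4+2d\ln(T+1)$. For every $\mathbf u_1,\dots,\mathbf u_T\in\mathcal W$ with path length $P_T=\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|_1$, Algorithm 2 satisfies*

$$
\text{D-Reg}_T(\{\mathbf u_t\}_{t=1}^T)\le\frac1\eta\Big(B+4\,T^{1/3}(BP_T)^{2/3}\Big).
$$

This implies Theorem 10 of Zhang et al. (2026), with $d^{2/3}$ in place of $d$ in the path-length term. Our contribution here is the short analysis of this particular algorithm. In Euclidean geometry, other algorithms are known to attain the factors $d^{2/3}$ (Wang et al., 2026a,b) and $d^{1/3}$ (Li et al., 2026). The proof, in Appendix A, replaces the suffix regrets in the potential by the log-densities of the base learners.

## 5 Conclusion

For Cover's loss, interval regret alone implies fast dynamic regret. The reason is that the worst penalized suffix regret is a bounded convex function of the logarithm of the comparator. This gives a short proof of the main theorem of Zhang et al. (2026), and it determines the dependence on the number of assets under the JS-path length. The exact logarithmic factor in the minimax rate remains open.

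## References

- D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *JMLR*, 17, 2016.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- T. M. Cover. Universal portfolios. *Mathematical Finance*, 1, 1991.
- T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.
- D. van der Hoeven, T. van Erven and W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.
- Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
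- E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.
- Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
- Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.

## Appendix A. Omitted Proofs for Section 4

*Proof of Theorem 6.* We begin with three known facts, which Zhang et al. (2026) also use, and include their proofs.

**(a) Gaussian form** (van der Hoeven et al., 2018). If $Q$ has mean $\mathbf m$, then

$$
\mathrm{KL}(Q\|\mathcal N(\mathbf w,H^{-1}))=\mathrm{KL}(Q\|\mathcal N(\mathbf m,H^{-1}))+\tfrac12\|\mathbf m-\mathbf w\|_H^2.
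$$

So the projection step keeps the covariance of a Gaussian and projects its mean onto $\mathcal W$ in the norm $\|\cdot\|_H$. This cannot decrease the density at a point of $\mathcal W$. By induction, $P_{t,i}=\mathcal N(\mathbf w_{t,i},H_{t,i}^{-1})$ with

$$
H_{t,i}=I_d+2\eta^2\sum_{s=i}^{t-1}\nabla\ell_s(\mathbf w_s)\nabla\ell_s(\mathbf w_s)^\top.
$$

In particular $\|\mathbf v\|_{H_{t,i}}^2\le(1+t-i)\|\mathbf v\|_1^2$. For $t\le T+1$ the diagonal entries of $H_{t,i}$ are thus at most $T+1$, so $\det H_{t,i}\le(T+1)^d$.

**(b) Normalization** (van Erven and Koolen, 2016). Under $P_{t,i}$, the variable $X_t$ is Gaussian with mean $m_i=X_t(\mathbf w_{t,i})\in[-\frac15,\frac15]$ and some variance $\sigma^2\ge0$. With $c=1/(1+2\sigma^2)$,

$$
\ln Z_{t,i}=\tfrac14+\tfrac12\ln c-c\,(m_i-\tfrac12)^2\le m_i-m_i^2\le\ln(1+m_i).
$$

The first inequality uses $\ln c\le c-1\le0$ and $(m_i-\frac12)^2\le\frac12$. Since $\sum_ip_{t,i}m_i=0$, we get $Z_t\le1$.

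**(c) Curvature.** Let $\mathbf u\in\mathcal W$. We combine the tangent inequality for the concave function $e^{-5\eta\ell_t}$ with $\ln(1+x)\le x-x^2/5$ on $(-1,1]$. This gives

$$
\eta\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\big)\le\tfrac15\ln\big(1+5X_t(\mathbf u)\big)\le X_t(\mathbf u)-X_t(\mathbf u)^2.
$$

**The potential.** For $\lambda\in(0,B]$, $t\le T+1$ and $\mathbf u\in\mathcal W$, define

$$
\Phi_t(\mathbf u)=\max_{i\le t}\Big\{\ln(t\,p_{t,i})+\tfrac12\ln\det H_{t,i}-\tfrac12\|\mathbf u-\mathbf w_{t,i}\|_{H_{t,i}}^2-\lambda(t-i)\Big\}.
$$

The first three terms equal $\ln(t\,p_{t,i}P_{t,i}(\mathbf u))$ up to a constant. By the update rule and (a), their sum increases in round $t$ by at least $X_t(\mathbf u)-X_t(\mathbf u)^2-\ln Z_t$. So (b) and (c) give

$$
\eta\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\big)\le\lambda+\Phi_{t+1}(\mathbf u)-\Phi_t(\mathbf u).\tag{4}
$$

**Moving the comparator.** The choice $i=t$ shows that $\Phi_t\ge-2$. The first two terms in the maximum sum to at most $B-2$, so $\Phi_t\le B-2$. The same two bounds show that an index $i$ attaining $\Phi_t(\mathbf u)$ satisfies

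$$
\tfrac12\|\mathbf u-\mathbf w_{t,i}\|_{H_{t,i}}^2+\lambda(t-i)\le B.
$$

For $\mathbf u'\in\mathcal W$, put $\rho=\|\mathbf u-\mathbf u'\|_{H_{t,i}}$. By (a) and $1+t-i\le2B/\lambda$, we have $\rho\le\sqrt{2B/\lambda}\,\|\mathbf u-\mathbf u'\|_1$. Using the same index $i$ to bound $\Phi_t(\mathbf u')$ from below,

$$
\Phi_t(\mathbf u)-\Phi_t(\mathbf u')\le\min\Big\{B,\ \sqrt{2B}\,\rho+\frac{\rho^2}2\Big\}\le2\sqrt B\,\rho\le\frac{3B}{\sqrt\lambda}\|\mathbf u-\mathbf u'\|_1.
$$

The middle inequality follows by treating $\rho\le\sqrt B$ and $\rho>\sqrt B$ separately. A comparable square-root estimate for the movement appears in Li et al. (2026).

**Combining the bounds.** Summing (4) with $\mathbf u=\mathbf u_t$ gives

$$
\eta\,\text{D-Reg}_T\le\lambda T+B+\frac{3BP_T}{\sqrt\lambda}.
$$

If $P_T=0$, let $\lambda\to0$. Otherwise take $\lambda=(BP_T/T)^{2/3}$, which is at most $B$ because $P_T\le2T$ and $B\ge4$. ∎
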